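# Softmax optimization with logarithmically many normalizations

Claude

*Autonomous unpublished manuscript*

## Abstract

Double-sum formulations of the softmax likelihood make stochastic gradients cheap by storing a log-normalizer for every datapoint. We ask how many times these stored values have to be updated. For the formulation of Fagan and Iyengar the answer is an exact law. In a population whose labels follow the model, recomputing the normalizers and re-optimizing moves the weights *exactly halfway* to the optimum, whatever the starting point or the conditioning. Every other formulation in their family can need a number of updates that is exponential in the size of the weights. We extend the geometric rate to finite samples with unrestricted covariates and, through a randomized formulation, to arbitrary labels. For SGD with one datapoint and one class per iteration, the best known bound of order $N\epsilon^{-2}$ becomes $\epsilon^{-2}+N\log^2(1/\epsilon)$.

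## 1 Introduction

A softmax model with $K\ge2$ classes and weights $W=[w_1,\dots,w_K]\in\mathbb R^{D\times K}$ assigns to a covariate $x\in\mathbb R^D$ the probabilities
$$p_W(k\mid x)=\frac{e^{x^\top w_k}}{\sum_{j=1}^Ke^{x^\top w_j}}.$$
It is fitted by minimizing the log-loss
$$F(W)=\operatorname{avg}\ell_W,\qquad \ell_W(x,y)=-\log p_W(y\mid x),$$
where $\operatorname{avg}$ is the average over $N$ datapoints $(x_i,y_i)$, or over a population.

The normalizing sum costs $O(KD)$, and estimators that replace it by a fixed-size sample of classes are biased (Lin et al., 2025). Gopal and Yang (2013) and Raman et al. (2016) instead store a log-normalizer $u_i$ for each datapoint, which turns $F$ into a double-sum over datapoints and classes. Fagan and Iyengar (2018) shifted $u_i$ by the logit of the label and optimized the result by stochastic gradient descent (SGD), at cost $O(D)$ per iteration. The shift helped considerably in their experiments. They attributed this to smaller gradients, placed both formulations in a one-parameter family, and left open which member is best.

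In these methods the weights move at every iteration, while each $u_i$ moves about once per epoch. On a large dataset the normalizers are therefore the slow variables. *How many times must each of them be updated?*

Existing guarantees give polynomial answers. The SCENT method of Wei et al. (2026) reaches accuracy $\epsilon$ in $O(N\epsilon^{-2})$ iterations, which is $O(\epsilon^{-2})$ updates per normalizer. Iashchinskaia and Gladin (2026) obtain the same order for a softplus formulation, and $\tilde O(\epsilon^{-1})$ updates under strong convexity. For exact updates, the general theory of alternating minimization (Beck, 2015) gives $O(\epsilon^{-1})$, with constants that depend on smoothness and on level sets.

We show that the shift makes the answer logarithmic or polylogarithmic. Specifically, we:

1. Prove that each update halves the error in a well-specified population, and that no other member of the family has a uniform geometric rate (Section 2).
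2. Carry the law over to samples from the model, where $O(\log^2(NK))$ updates reach statistical precision with no condition on the covariates or the true weights (Sections 3.1 and 3.2).
3. Bound the iterations of an $O(D)$ SGD method by $O(\epsilon^{-2}+N\log^2(1/\epsilon))$ (Section 3.3).
4. Determine the worst-case rate for arbitrary labels, and give a randomized formulation that converges geometrically on every dataset with an optimum (Section 4).

## 2 Alternating on the double-sum

### 2.1 Rounds

Let $\phi(s)=e^s-1-s$. We will often use the elementary bounds
$$\phi(s)\ \ge\ \phi(-|s|)\ \ge\ \frac{s^2}{2+|s|}.\tag{1}$$
Up to scaling and an additive constant, the double-sum of Fagan and Iyengar is
$$f(u,W)=\operatorname{avg}\Big[u-1+\sum_{k=1}^Ke^{x^\top(w_k-w_y)-u}\Big]=F(W)+\operatorname{avg}\phi(\ell_W-u).\tag{2}$$
As in their experiments, there is no ridge penalty. Adding one vector to all the $w_k$ does not change $f$, so we impose $\sum_kw_k=0$ where uniqueness matters.

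To isolate the cost of the slow variables, define a *round* to recompute the normalizers and then optimize the weights with the normalizers frozen:
$$u_t=\ell_{W_t},\qquad W_{t+1}\in\arg\min_Wf(u_t,W)=\arg\min_W\ \operatorname{avg}\frac{p_{W_t}(y\mid x)}{p_W(y\mid x)}.\tag{3}$$
The inner problem is a plain sum of exponentials, with unbiased stochastic gradients of cost $O(D)$. A round has *tolerance* $\xi$ if it only achieves $f(u_t,W_{t+1})\le\inf_Wf(u_t,W)+\xi$.

### 2.2 The halving law

**Proposition 1.** *Consider a population in which $x$ is bounded, $\operatorname{avg}xx^\top$ is nonsingular, and $y\sim p_{W^\circ}(\cdot\mid x)$.*

*(a) For every $W_t$, the round (3) returns*
$$W_{t+1}=\tfrac12(W_t+W^\circ).$$
*This remains true if $u_t$ carries a bounded random error that is independent of $y$ given $x$.*

*(b) For every bounded function $u(x,y)$, with $\Delta=\ell_{W^\circ}-u$,*
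$$2\operatorname{avg}\phi(\Delta/2)\ \le\ \inf_Wf(u,W)-F(W^\circ)\ \le\ \operatorname{avg}\phi(\Delta).$$

*Proof.* See Appendix A. ∎

From $W_0=0$ the iterates are $W_t=(1-2^{-t})W^\circ$, and convexity gives
$$F(W_t)-F(W^\circ)\le2^{-t}\log K.$$
The dimension, the covariate distribution and the size of $W^\circ$ do not appear.

For small $\Delta$ the two sides of (b) are about $\operatorname{avg}\Delta^2/4$ and $\operatorname{avg}\Delta^2/2$. So once the weights are optimized out, the problem in $u$ has condition number at most two at its optimum, however badly conditioned $F$ is.

The factor $1/2$ has a local explanation. At an optimum the Jacobian of a round is $(H+J)^{-1}J$, where $H=\operatorname{avg}\nabla^2\ell$ and $J=\operatorname{avg}\nabla\ell\nabla\ell^\top$. In a well-specified model these are the two classical expressions for the Fisher information, so $H=J$. Proposition 1 shows that the factor is also exact far from the optimum.

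The closest earlier result is that the exponential loss estimates half of the log-odds (Friedman et al., 2000). This is the case $K=2$, $W_t=0$ of (a). Collins et al. (2002) derive logistic boosting from the same upper bound as (3), but relax it further to separate the coordinates. We have not found the iterated law in the literature.

### 2.3 Other double-sum formulations

The family in Appendix A of Fagan and Iyengar stores $v=u+\alpha x^\top w_y$ in place of $u$:
$$f_\alpha(v,W)=F(W)+\operatorname{avg}\phi(\ell_W+\alpha x^\top w_y-v).$$
Formulation (2) is $\alpha=0$, and that of Raman et al. is $\alpha=1$. A round now freezes the value $v_t$ that is optimal for $W_t$. The weights are unconstrained in this subsection.

**Proposition 2.** *For every $\alpha\ne0$ there is a constant $C_\alpha$ with the following property. Let $K=2$, let $x=\pm1$ with equal probability, and let the labels follow $W^\circ=(w^\circ,-w^\circ)$ for any $w^\circ>0$. Start at $W_0=0$, and let each round return any $W_{t+1}$ with $f_\alpha(v_t,W_{t+1})\le f_\alpha(v_t,W_t)$. Write $W_t=(c_t+w_t,\,c_t-w_t)$. Then for all $t\ge1$,*
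$$e^{2w_t}\le C_\alpha t\qquad\text{and}\qquad F(W_t)\ge\frac1{4C_\alpha t}.$$

*Proof.* See Appendix B. ∎

Since $F(W^\circ)\to0$ as $w^\circ\to\infty$, the worst-case error for each $\alpha\neq0$ is at least of order $1/t$. Bringing $w_t$ within one of $w^\circ$ takes $\Omega(e^{2w^\circ})$ rounds, against about $\log_2w^\circ$ for $\alpha=0$.

For $\alpha=1$ the exact round in this example is $\sinh w_{t+1}=\tanh w^\circ\cosh w_t$, so $\sinh^2w_t\le t$. With $w^\circ=5$, reaching $w_t\ge4$ takes at least 745 rounds. With $\alpha=0$ it takes three. Newman (2023) found a similar speed-up within a family of iterations for the Bradley–Terry model.

## 3 Finite samples

### 3.1 Large samples

On a sample the target is the maximum likelihood estimate (MLE) $\hat W$, and halving holds up to a small relative error.

**Proposition 3.** *Draw $N$ independent datapoints from a fixed population as in Proposition 1, and fix $W_0$. There are random variables $\rho_N=O_P(N^{-1/2})$ such that, with probability tending to one, $\hat W$ exists and*
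$$\big\|W_{t+1}-\tfrac12(W_t+\hat W)\big\|\le\rho_N\|W_t-\hat W\|\qquad\text{for all }t.$$
*If instead the step $W_{t+1}-W_t$ of every round is doubled, then $\|W_t-\hat W\|\le(2\rho_N)^t\|W_0-\hat W\|$.*

*Proof.* See Appendix C. ∎

Step doubling is a familiar heuristic for surrogate methods (Lange et al., 2000). Here it is asymptotically exact. From $W_0=0$ the first round needs no normalizers, since $u_0=\log K$. Two doubled rounds therefore come within $O_P(1/N)$ of the MLE after normalizing each datapoint once. As with the classical one-step estimator, the result is asymptotically efficient, but no Hessian is formed.

### 3.2 Unrestricted covariates

The constants in Proposition 3 depend on the population. The next bound has no such dependence. It requires only a cap on the normalizers, at a level known in advance.

**Proposition 4.** *Let $x_1,\dots,x_N$ and $W^\circ$ be arbitrary, and draw $y_i\sim p_{W^\circ}(\cdot\mid x_i)$ independently. For $0<\delta\le1/2$ put*
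$$U=\log\frac{2NK}{\delta},\qquad\zeta=\frac{16KDU}{N}.$$
*Run rounds of tolerance $\xi$ from $W_0=0$, using $u_t=\min\{\ell_{W_t},U\}$. With probability at least $1-\delta$, for all $t$,*
$$F(W_t)-\inf F\ \le\ e^{-t/(24U)}\log K+\zeta+24U\xi.$$

*Proof.* See Appendix D. ∎

In regular large samples $W^\circ$ itself misses the optimum by about $(K-1)D/(2N)$. Thus $\zeta$ is the statistical precision up to a logarithm, and $24U\log N$ rounds bring the first term below it. The sample may be separable and the weights arbitrarily large.

No $\alpha\ne0$ has such a guarantee for the rounds of Section 2.3. Take equally many $x_i=1$ and $x_i=-1$, with $w^\circ$ so large that with high probability every label is the likelier one. The proof of Proposition 2 covers this sample and shows that $\Omega(N/\log N)$ rounds are needed.

### 3.3 Stochastic gradient descent

We now replace rounds by single stochastic steps. Let $a_{ik}$ be the matrix with $\langle a_{ik},W\rangle=x_i^\top(w_k-w_{y_i})$, and let $G\ge\max\|a_{ik}\|$ in Frobenius norm. Let $\mathcal W\ni0$ be a compact convex set on which
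$$\|W\|\le B,\qquad |x_i^\top(w_k-w_l)|\le b\quad\text{for all }i,k,l,$$
where $b\ge1$. Let $W^*$ minimize $F$ on $\mathcal W$. Put $\kappa=\min\{K,e^b\}$, so that $Kp_W(k\mid x_i)\le\kappa$ on $\mathcal W$.

Start from $W=0$ and $u_i=\log K$. Each iteration draws $i$ and $k$ uniformly and independently, and sets
$$r=\min\{Ke^{\langle a_{ik},W\rangle-u_i},\,4\kappa\},\qquad W\leftarrow\Pi_{\mathcal W}(W-\eta r a_{ik}),\qquad u_i\leftarrow u_i+\gamma(r-1).\tag{4}$$
This is projected SGD on (2) with two learning rates and a truncated exponential. The truncation prevents overflow, like the U-max step of Fagan and Iyengar and the softplus of Gladin et al. (2026). An iteration costs $O(D)$ when $\mathcal W$ bounds each $\|w_k\|$ separately.

The role of Proposition 1(b) is played by the condition
$$\operatorname{avg}(\ell_W-\ell_{W^*})^2\le\beta\,\big(F(W)-F(W^*)+\epsilon\big)\qquad\text{for all }W\in\mathcal W.\tag{5}$$
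This is the Bernstein condition of learning theory (Bartlett and Mendelson, 2006). It controls the normalizers because, for $\alpha=0$, the optimal $u_i$ is the loss of datapoint $i$.

**Proposition 5.** *Let $0<\epsilon\le1$, and suppose (5) holds with $\beta\ge6b$. For suitable $\eta\asymp\epsilon/(\kappa G^2)$ and $1/\gamma\asymp\kappa\log(\kappa b/\epsilon)$, the average $\bar W$ of the second half of the iterates of (4) satisfies $\mathbb EF(\bar W)-F(W^*)\le\epsilon$ after*
$$T=O\Big(\frac{\kappa G^2B^2}{\epsilon^2}+N\kappa\beta\log^2\frac{\kappa b}{\epsilon}\Big)$$
*iterations, with universal constants. Condition (5) holds in both of the following cases.*

*(a) In the setting of Proposition 4, if $W^\circ\in\mathcal W$ and $\epsilon\ge\zeta$, it holds with $\beta=16b$ with probability at least $1-\delta$.*

*(b) For every dataset and every $\epsilon$, it holds with $\beta=6b/\min_ip_{W^*}(y_i\mid x_i)$.*

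*Proof.* See Appendix E. ∎

The bounds of Wei et al. and of Iashchinskaia and Gladin cover more general convex scores, but they multiply $N$ by $\epsilon^{-2}$. For the softmax, Proposition 5 multiplies $N$ only by $\log^2(1/\epsilon)$. In case (b) the constant $\beta$ can be as large as $6bKe^b$. Labels from the model reduce it to $16b$.

## 4 Arbitrary labels

### 4.1 The worst case

Without a model for the labels, the rounds (3) still converge at a rate that does not depend on conditioning. That rate is no longer geometric.

**Proposition 6.** *Consider exact rounds (3) from $W_0=0$.*

*(a) For every dataset, every $W$ and every $t\ge1$, with $\Lambda=\max_i\ell_W(x_i,y_i)$,*
$$F(W_t)-F(W)\le\frac{(2\Lambda+\log K)\log K}{t}.$$

*(b) Let $t$ and $M$ be integers with $\max\{16,4\log t\}\le M\le4t$. There is a dataset with $K=D=2$, whose MLE gives every class probability at least $e^{-46M}$ at every datapoint, for which*
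$$F(W_t)-\min F\ge\frac{M}{4096\,t}.$$

*Proof.* See Appendix F. ∎

For two classes the order $\Lambda/t$ is therefore sharp throughout the range $\log t\lesssim\Lambda\lesssim t$.

### 4.2 Resampling the reference class

Halving occurs because the class whose logit is subtracted is distributed according to the model. That class does not have to be the label. For any reference classes $c_1,\dots,c_N$, define
$$f^c(u,W)=\operatorname{avg}\Big[x^\top(w_c-w_y)+u-1+\sum_ke^{x^\top(w_k-w_c)-u}\Big].\tag{6}$$
This equals $F(W)+\operatorname{avg}\phi(-\log p_W(c\mid x)-u)$, so it is another convex double-sum for the same likelihood. A stochastic gradient touches at most three classes.

A *resampled round* draws $c_i\sim p_{W_t}(\cdot\mid x_i)$ while computing the normalizer of datapoint $i$. It then sets $u_i=-\log p_{W_t}(c_i\mid x_i)$ and minimizes (6) over $W$ to tolerance $\xi$.

**Proposition 7.** *Take any dataset and any $W$. If $p_{W_t}(k\mid x_i)\le e^Lp_W(k\mid x_i)$ for all $i,k$, then a resampled round satisfies*
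$$\mathbb E\big[F(W_{t+1})-F(W)\mid W_t\big]\le\Big(1-\frac1{2+2L}\Big)\big(F(W_t)-F(W)\big)+\xi.$$
*In particular, if $W_0=0$ and $p_W(k\mid x_i)\ge e^{-L}$ for all $i,k$, then*
$$\mathbb EF(W_t)-F(W)\le e^{-t/(2+2L)}\log K+(2+2L)\xi.$$

*Proof.* See Appendix G. ∎

Take $W$ to be the MLE. Near it, $L$ can be taken close to zero in the first inequality, and the factor tends to $1/2$ on every dataset. On the datasets of Proposition 6(b) with $M\asymp\log t$, resampling reduces the number of rounds from at least order $1/\epsilon$ to $O(\log^2(1/\epsilon))$.

Drawing labels from the model so that $J$ matches $H$ is standard in natural-gradient methods (Martens and Grosse, 2015). Newton-type methods also have geometric rates that avoid the condition number (Karimireddy et al., 2018). They use second-order models, whereas (6) stores one number and one class index per datapoint.

## 5 Conclusion

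Shifting the log-normalizer by the logit of the label changes how often it has to be updated. With the shift, a round halves the error when the labels follow the model. With any other fixed multiple of that logit, the worst-case error is at least of order $1/t$. Geometric convergence extends to finite samples, to the normalizer term in SGD and, after resampling the reference class, to arbitrary labels.

These results count updates of the stored normalizers. We do not claim less total arithmetic than methods that store none and sometimes read many classes of one datapoint, such as multilevel estimators (Blanchet et al., 2017). Proposition 5 concerns the truncated method (4), and we have not proved it for U-max or Implicit SGD. We have run no experiments. It remains open whether $O(\log(NK))$ rounds suffice in Proposition 4.

## A Proof of the halving law

(a) Fix $x$. Let $p^\circ,p^t,p,m$ be the class probabilities under $W^\circ$, $W_t$, $W$ and $\frac12(W_t+W^\circ)$. Since logits are linear in the weights, $p^\circ_kp^t_k=A(x)m_k^2$ for some $A(x)>0$.

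Let $\varepsilon$ be the error in $u_t$, possibly zero. The part of (2) that depends on $W$ has conditional mean
$$\mathbb E[e^{-\varepsilon}\mid x]\sum_k\frac{p^\circ_kp^t_k}{p_k}=\mathbb E[e^{-\varepsilon}\mid x]\,A(x)\Big(1+\sum_k\frac{(m_k-p_k)^2}{p_k}\Big).$$
So $W$ is optimal exactly when $p=m$ for almost every $x$. Nonsingularity and $\sum_kw_k=0$ then force $W=\frac12(W_t+W^\circ)$.

(b) We have $\operatorname{avg}e^{\ell_{W^\circ}-\ell_W}=1$, and hence $F(W)-F(W^\circ)=\operatorname{avg}\phi(\ell_{W^\circ}-\ell_W)$. By (2),
$$f(u,W)-F(W^\circ)=\operatorname{avg}\big[\phi(\ell_{W^\circ}-\ell_W)+\phi(\ell_W-u)\big].$$
The two arguments sum to $\Delta$, so convexity of $\phi$ gives the lower bound. Taking $W=W^\circ$ gives the upper bound. ∎

## B Proof of the lower bound for other formulations

Put $s=x$ if $y=1$, and $s=-x$ otherwise. Then $s$ is independent of $x$, and $\pi=\Pr(s=-1)<1/2$. The argument also allows $\pi=0$. For $W=(c+w,c-w)$,
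$$\ell_W=\log(1+e^{-2sw}),\qquad x^\top w_y=cx+sw.$$
The assumption on a round says that
$$\operatorname{avg}\phi(v_{t+1}-v_t)\le F(W_t)-F(W_{t+1}).\tag{7}$$
In particular $F(W_t)\le F(0)$. This forces $w_t\ge0$, because $F$ is convex in $w$ with negative slope at zero.

Let $q=e^{-2w_t}\le1$ and $h=w_{t+1}-w_t$, and suppose $h>0$. On $\{s=1\}$ the loss falls by some $\lambda\le\min\{1,2qh\}$, and on $\{s=-1\}$ it rises. The right side of (7) is thus at most $(1-\pi)\lambda$. By Jensen's inequality over $x$, the left side is at least $(1-\pi)\phi(\alpha h-\lambda)$.

Hence $\phi(\alpha h-\lambda)\le\lambda\le1$. By (1) this gives first $|\alpha h-\lambda|\le2$ and then $|\alpha h-\lambda|\le2\sqrt\lambda$. Therefore
$$|\alpha|h\le3\sqrt\lambda\le3\sqrt{2qh},\qquad\text{so}\qquad h\le18q/\alpha^2.$$
The last bound is trivial if $h\le0$.

With $C_\alpha=e^{36/\alpha^2}$, convexity in $q$ gives $e^{2h}\le1+(C_\alpha-1)q$. So $e^{2w_{t+1}}\le e^{2w_t}+C_\alpha-1$, and $e^{2w_t}\le C_\alpha t$. Finally, $F(W_t)\ge\frac12\log(1+e^{-2w_t})\ge\frac14e^{-2w_t}$. ∎

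## C Proof of halving in large samples

Work in the subspace $\sum_kw_k=0$. Fix a closed ball $\mathcal B$ of positive radius, centered at $W^\circ$ and containing $W_0$. Let $Q_N(V,W)$ and $Q(V,W)$ be the sample and population means of $e^{\ell_W-\ell_V}$.

For a uniformly bounded family that is uniformly Lipschitz in a bounded Euclidean parameter, sample means converge uniformly at rate $O_P(N^{-1/2})$ (van der Vaart, 1998, Example 19.7). Since $x$ is bounded, this applies on $\mathcal B\times\mathcal B$ to the first and second derivatives of $Q_N$.

The second derivative of $Q(V,\cdot)$ in a direction $Z$ is a mean of the terms $(x^\top(z_k-z_l))^2$ with positive weights. So $\nabla^2_{WW}Q$ is uniformly positive definite on $\mathcal B\times\mathcal B$. With probability tending to one, so is $\nabla^2_{WW}Q_N$.

By Proposition 1, $Q(V,\cdot)$ is minimized at $\mathcal M(V)=\frac12(V+W^\circ)$, which lies in the concentric ball of half the radius. The gradient of the convex function $Q_N(V,\cdot)$ at that point is $O_P(N^{-1/2})$, uniformly in $V\in\mathcal B$. With probability tending to one it therefore has a unique minimizer $\mathcal M_N(V)$, and
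$$\sup_{\mathcal B}\|\mathcal M_N-\mathcal M\|=O_P(N^{-1/2}).$$
In particular, both $\mathcal M_N$ and $V\mapsto2\mathcal M_N(V)-V$ map $\mathcal B$ into itself.

By the implicit function theorem, the Jacobian of $\mathcal M_N$ is $-(\nabla^2_{WW}Q_N)^{-1}\nabla^2_{WV}Q_N$ evaluated at $(V,\mathcal M_N(V))$. The same expression for $Q$ at $(V,\mathcal M(V))$ equals $I/2$. Hence
$$\rho_N:=\sup_{\mathcal B}\|\nabla\mathcal M_N-I/2\|_{\rm op}=O_P(N^{-1/2}).$$
When $\rho_N<1/2$, the map $\mathcal M_N$ is a contraction. At its fixed point the gradient of the sample log-loss vanishes, so the fixed point is $\hat W$. The mean value inequality gives
$$\|\mathcal M_N(V)-\tfrac12(V+\hat W)\|\le\rho_N\|V-\hat W\|\qquad(V\in\mathcal B),$$
and both claims follow. ∎

## D Proof of the bound for unrestricted covariates

Note that $U\ge2$. Define
$$\chi(d)=2\log\cosh(d/2)=d+2\log\frac{1+e^{-d}}2.$$
Since $\chi'(d)=\tanh(d/2)\ge d/(2+d)$ for $d\ge0$,
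$$\chi(d)\ge\frac{d^2}{4+2|d|}.\tag{8}$$
The next lemma uses the standard device of mixing a candidate density with the true one (see van de Geer, 2000).

**Lemma 1.** *With probability at least $1-\delta$, we have $\max_i\ell_{W^\circ}(x_i,y_i)\le U$ and*
$$\operatorname{avg}\chi(\ell_W-\ell_{W^\circ})\le F(W)-F(W^\circ)+\zeta/2\qquad\text{for all }W.$$

*Proof.* The first claim fails with probability at most $NKe^{-U}=\delta/2$. The second says that $\log\mathcal L(W)\le4KDU$, where
$$\mathcal L(W)=\prod_{i=1}^N\frac12\Big(1+\frac{p_W(y_i\mid x_i)}{p_{W^\circ}(y_i\mid x_i)}\Big).$$
For each fixed $W$, $\mathbb E\mathcal L(W)=1$.

Classify $W$ by which of the inequalities $x_i^\top(w_k-w_l)\ge j/N$ hold, over all $i,k,l$ and integers $|j|\le2UN$. There are $m\le NK^2(4UN+1)$ inequalities, and $m+1\le e^{3U}$. A system of $m$ affine inequalities in $n$ variables has at most $(m+1)^n$ truth patterns, so there are at most $e^{3KDU}$ cells.

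Choose a representative $V$ of each cell without looking at the labels. By Markov's inequality and a union bound, with probability at least $1-\delta/2$ every representative satisfies $\log\mathcal L(V)\le3KDU+U$.

Write $p_W(y\mid x_i)=1/\sum_ke^{x_i^\top(w_k-w_y)}$. Truncating the exponents to $[-2U,2U]$ changes this number by at most $Ke^{-2U}$. Indeed, if some exponent exceeds $2U$, both values are at most $e^{-2U}$. Otherwise the two denominators are at least one and differ by at most $Ke^{-2U}$.

Within a cell the truncated exponents differ by at most $1/N$. So $W$ and its representative satisfy
$$p_W(y_i\mid x_i)\le e^{1/N}\big(p_V(y_i\mid x_i)+2Ke^{-2U}\big).$$
Since $p_{W^\circ}(y_i\mid x_i)\ge e^{-U}$ and $2Ke^{-U}\le1/N$, each factor of $\mathcal L(W)$ is at most $e^{2/N}$ times that of $\mathcal L(V)$. Thus $\log\mathcal L(W)\le3KDU+U+2\le4KDU$. ∎

*Proof of Proposition 4.* Assume the event of Lemma 1. Let
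$$\bar F(W)=\min_{u\le U}f(u,W)=F(W)+\operatorname{avg}\phi\big((\ell_W-U)_+\big),$$
so that $\bar F(W_t)=f(u_t,W_t)$. Put $\theta=1/(12U)$. At each datapoint let $d=\ell_{W_t}-\ell_{W^\circ}\ge-U$ and $a=(\ell_{W_t}-U)_+$.

By convexity, the loss at $W_t+\theta(W^\circ-W_t)$ is at most $\ell_{W_t}-\theta d$. Comparing $W_{t+1}$ with this point gives
$$\bar F(W_{t+1})\le f(u_t,W_{t+1})\le\bar F(W_t)-\operatorname{avg}\big[e^a(1-e^{-\theta d})\big]+\xi.\tag{9}$$
We claim that at every datapoint
$$e^a(1-e^{-\theta d})\ \ge\ \tfrac\theta2\big(d+\phi(a)\big)+\tfrac\theta2\big(d-\chi(d)\big).\tag{10}$$

**Case $d\le2U$.** By (8), $\chi(d)\ge2\theta d^2$. Hence
$$1-e^{-\theta d}\ge\theta d-\theta^2d^2\ge\theta d-\tfrac\theta2\chi(d).$$
This proves (10) if $a=0$. If $a>0$, then $d\ge a$, and we add the inequality
$$(e^a-1)(1-e^{-\theta d})\ge\tfrac\theta2\min\{a,1\}(e^a-1)\ge\tfrac\theta2\phi(a).$$

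**Case $d>2U$.** Here $1-e^{-\theta d}\ge\theta U\ge2\theta$, so the left side of (10) is at least $2\theta e^a$. Also $a\ge d-U\ge d/2$, so $d\le2a\le e^a$. The right side is therefore at most $\frac32\theta e^a$.

By Lemma 1, $\operatorname{avg}(d-\chi(d))\ge-\zeta/2$. Writing $E_t=\bar F(W_t)-F(W^\circ)$, we obtain from (9) and (10) that
$$E_{t+1}\le(1-\theta/2)E_t+\theta\zeta/4+\xi.$$
Since $E_0\le\log K$, it follows that $E_t\le e^{-\theta t/2}\log K+\zeta/2+2\xi/\theta$. To finish, note that $F\le\bar F$, and that Lemma 1 with $\chi\ge0$ gives $\inf F\ge F(W^\circ)-\zeta/2$. ∎

## E Proof of the SGD bound

We compare $u$ with a stationary copy of its own recursion run at $W^*$. Two ideas are borrowed: stationary constant-step SGD matches means exactly (Babichev and Bach, 2018), and nonexpansive steps make SGD stable (Hardt et al., 2016).

Let $\psi(s)=\min\{Ke^s,4\kappa\}$. This function is nondecreasing and $4\kappa$-Lipschitz, so
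$$(\psi(s)-\psi(s'))^2\le4\kappa(\psi(s)-\psi(s'))(s-s').\tag{11}$$
Assume that $\gamma$ and $\eta G^2$ are at most $1/(12\kappa)$. For $|z|\le b$, the map $u\mapsto u+\gamma(\psi(z-u)-1)$ is nondecreasing and moves $u$ toward its fixed point $z+\log K$. It therefore preserves $I=[\log K-b,\log K+b]$. This interval also contains every loss $\ell_i(W):=\ell_W(x_i,y_i)$ with $W\in\mathcal W$.

Write $(i_t,k_t)$ for the sample at time $t$, and $a_t=a_{i_tk_t}$. Below, $C$ denotes universal constants.

**Lemma 2.** *(a) Two normalizer vectors driven by the same samples and the same logits satisfy $\sum_t|r_t-r_t'|\le\|u_0-u_0'\|_1/\gamma$.*

*(b) Two runs of (4) with the same samples satisfy*
$$\|W_t-W_t'\|\le\|W_0-W_0'\|+\frac{\eta G}\gamma\|u_0-u_0'\|_1.$$

*Proof.* (a) The update preserves order, and the larger normalizer has the smaller $r$. So step $t$ reduces $\|u-u'\|_1$ by exactly $\gamma|r_t-r_t'|$.

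(b) Use the squared norm $\|W\|^2+(\eta/\gamma)\|u\|^2$, and put $s=\langle a_{ik},W\rangle-u_i$. A step increases the squared distance between two states by at most
$$-2\eta(r-r')(s-s')+\eta(\eta G^2+\gamma)(r-r')^2,$$
which is nonpositive by (11).

Let $\hat u_t$ start at $u_0'$ and be driven by the logits of $W_t$, with multipliers $\hat r_t$. A step of (4) sends $(W_t,\hat u_t)$ to within $\eta G|r_t-\hat r_t|$ of $(W_{t+1},\hat u_{t+1})$. By induction, the distance from $(W_t,\hat u_t)$ to $(W_t',u_t')$ is at most $\|W_0-W_0'\|+\eta G\sum_j|r_j-\hat r_j|$. Now apply (a). ∎

**The stationary copy.** With the weights fixed at $W^*$, the recursion for normalizer $i$ applies a random continuous map to the compact interval $I$. By the Krylov–Bogolyubov theorem it has a stationary law. Draw the coordinates of $v_0$ from these laws, independently of all samples. Update $v_t$ at $W^*$ with the same samples as the algorithm, and let
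$$q_t=\psi(\langle a_t,W^*\rangle-v_{t,i_t}).$$
Each $v_{t,i}$ keeps its stationary law. Its mean increment is therefore zero, so $\mathbb E[q_t\mid i_t]=1$. Call $i$ *good* at time $t$ if $|\ell_i(W^*)-v_{t,i}|\le\log2$.

**Lemma 3.** *For each $i$ and $t$, the probability that $i$ is not good is at most $\omega=40\kappa e^{-1/(14\gamma\kappa)}$.*

*Proof.* A visit changes $\sigma=\ell_i(W^*)-v_i$ to
$$\sigma'=\sigma+\gamma\big(1-\min\{e^\sigma X,4\kappa\}\big),$$
where $X=Kp_{W^*}(k\mid x_i)\in[0,\kappa]$ has mean one. Put $h=1/(4\kappa)$ and $\lambda=h/\gamma$. If $e^\sigma\ge3/2$, then
$$\mathbb E[e^{\lambda(\sigma'-\sigma)}\mid\sigma]\le e^h\big(1-\tfrac32h+\tfrac98h^2\kappa\big)\le e^{-h/5}.$$
If $e^\sigma\le2/3$, then
$$\mathbb E[e^{-\lambda(\sigma'-\sigma)}\mid\sigma]\le e^{-h}\big(1+\tfrac23h+\tfrac49h^2\kappa\big)\le e^{-h/5}.$$
Since $\sigma'$ is nondecreasing in $\sigma$, for every $\sigma$ we get
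$$\mathbb E[e^{\pm\lambda\sigma'}\mid\sigma]\le e^{-h/5}\big(e^{\pm\lambda\sigma}+(3/2)^\lambda\big).$$
Stationarity gives $\mathbb Ee^{\pm\lambda\sigma}\le20\kappa(3/2)^\lambda$. By Markov's inequality, $\Pr(|\sigma|>\log2)\le40\kappa(3/4)^\lambda\le\omega$. ∎

**Lemma 4.** *Let $n_t=q_ta_t-\nabla F(W^*)$ and $\nu=\eta\kappa G^2+\kappa b\omega$. Then $\mathbb E\|n_t\|^2\le10\kappa G^2$, and for $T\ge1$,*
$$\sum_{t=0}^T\big|\mathbb E\langle n_t,W_t-W^*\rangle\big|\le CT\nu.$$

*Proof.* The first bound follows from $\mathbb Eq_t^2\le4\kappa$.

Since $\mathbb E[q_t\mid i_t]=1$, we have $\mathbb En_t=\mathbb E[q_t(a_t-\nabla\ell_{i_t}(W^*))]$. Given $i_t$ and $v_t$ with $i_t$ good, $q_t$ is proportional to $p_{W^*}(k_t\mid x_{i_t})$, so the conditional mean of this expression is zero. Lemma 3 then gives
$$|\langle\mathbb En_t,\mathbb EW_t-W^*\rangle|\le16\kappa b\omega.$$

It remains to bound the covariances. Write $W_t-\mathbb EW_t=\sum_{j<t}Z_{j,t}$, where $Z_{j,t}$ is the Doob martingale increment for sample $j$. Changing that sample changes $W_{j+1}$ by at most $8\kappa\eta G$, and $u_{j+1}$ by at most $8\kappa\gamma$ in $\ell_1$. Lemma 2(b) gives $\|Z_{j,t}\|\le16\kappa\eta G$.

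Let $n_t^{(j)}$ be $n_t$ recomputed with an independent copy of sample $j$. It does not involve the original sample, so $\mathbb E\langle n_t^{(j)},Z_{j,t}\rangle=0$. By Lemma 2(a),
$$\sum_{t>j}\mathbb E\|n_t-n_t^{(j)}\|\le2G\,\mathbb E|q_j-1|\le4G.$$
Summing over $j<T$ gives $\sum_{t\le T}|\mathbb E\langle n_t,W_t-\mathbb EW_t\rangle|\le64\eta\kappa G^2T$. ∎

*Proof of Proposition 5.* Define
$$\Phi_t=\frac{\|W_t-W^*\|^2}{2\eta}+\frac{\|u_t-v_t\|^2}{2\gamma},\qquad R(W)=\langle\nabla F(W^*),W-W^*\rangle\ge0.$$
Let $s_t$ and $s_t^*$ be the arguments of $\psi$ in $r_t$ and $q_t$, and put $Y_t=(r_t-q_t)(s_t-s_t^*)\ge0$.

**One step.** The optimality condition for the projection gives
$$\|W_{t+1}-W^*\|^2+2\eta R(W_{t+1})\le\|W_t-W^*-\eta(r_t-q_t)a_t-\eta n_t\|^2.$$
Expand this, together with the update of $u_t-v_t$. By (11), $(\eta G^2+\gamma/2)(r_t-q_t)^2\le Y_t/2$. Hence
$$\Phi_{t+1}-\Phi_t\le-\tfrac12Y_t-R(W_{t+1})+\eta\|n_t\|^2-\langle n_t,W_t-W^*\rangle.\tag{12}$$

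**Lower bound on $Y_t$.** Let $\mathrm{KL}_i=\mathrm{KL}(p_{W^*}(\cdot\mid x_i)\,\|\,p_{W_t}(\cdot\mid x_i))\le2b$, and let
$$\Delta_i=(\ell_i(W_t)-u_{t,i})-(\ell_i(W^*)-v_{t,i})\in[-4b,4b].$$
Fix a good $i$ and put $\rho=e^{\ell_i(W^*)-v_{t,i}}\in[\frac12,2]$. By monotonicity,
$$Y_t\ge\int_{s_t^*}^{s_t}\big(\psi(s)-\psi(s_t^*)\big)\,ds.$$
Average this integral over $k$ and view it as a function of $\Delta_i$, by varying $u_{t,i}$. At $\Delta_i=0$ the truncation is inactive and the value is $\rho\,\mathrm{KL}_i$. The derivative is $\rho(e^{\Delta_i}-1)$ for $\Delta_i\le\log2$, and at least $\rho$ beyond that. So the average is at least
$$\rho\big(\mathrm{KL}_i+\phi(-|\Delta_i|)\big)\ge\tfrac12\big(\mathrm{KL}_i+\Delta_i^2/(6b)\big).$$
With Lemma 3, this gives $\mathbb EY_t\ge\frac12\mathbb E\operatorname{avg}[\mathrm{KL}+\Delta^2/(6b)]-Cb\omega$.

**Summation.** We have $F(W_t)-F(W^*)=\operatorname{avg}\mathrm{KL}+R(W_t)$. Put
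$$e_t=\mathbb E\big[F(W_t)-F(W^*)+\operatorname{avg}\Delta^2/(6b)\big],\qquad A_S=\sum_{t=S+1}^Te_t.$$
Summing (12) from $S$ to $T$ and using Lemma 4 gives $A_S\le4\mathbb E\Phi_S+CT\nu$.

Since $u_S-v_S=\ell_{W_S}-\ell_{W^*}-\Delta$, condition (5) and $\beta\ge6b$ give
$$\mathbb E\|u_S-v_S\|^2\le2N\beta(e_S+\epsilon).$$
Let $\tau=4N\beta/\gamma$ and $A=8B^2/\eta+\tau\epsilon+CT\nu$. For $S\ge1$ we obtain $A_S\le A+\tau(A_{S-1}-A_S)$, that is,
$$A_S-A\le\frac\tau{1+\tau}(A_{S-1}-A).$$
Also $A_0-A\le2Nb^2/\gamma\le b\tau$. Take $T$ even and $S=T/2$. By convexity,
$$\mathbb EF(\bar W)-F(W^*)\le\frac{16B^2}{\eta T}+C\nu+\frac{2\tau}T\big(\epsilon+be^{-T/(4\tau)}\big).$$
The stated learning rates, with small enough constants, make $C\nu\le\epsilon/3$. The stated $T$ makes each of the other two terms at most $\epsilon/3$.

**Condition (5).** Losses on $\mathcal W$ differ by at most $2b$. In case (a), Lemma 1 and (8) give
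$$\operatorname{avg}(\ell_W-\ell_{W^\circ})^2\le8b\big(F(W)-F(W^\circ)+\zeta/2\big).$$
Apply this to $W$ and to $W^*$, and use $F(W^*)\le F(W^\circ)$. This gives (5) with $\beta=16b$.

In case (b), write $\mathrm{KL}(p^*\|p)=\sum_kp_k^*\phi(\log(p_k/p_k^*))$ and keep only the term $k=y_i$. By (1),
$$F(W)-F(W^*)\ge\frac{\min_ip_{W^*}(y_i\mid x_i)}{4b}\operatorname{avg}(\ell_W-\ell_{W^*})^2.\qquad∎$$

## F Proof of the worst-case rate

(a) By (2), an exact round satisfies
$$\operatorname{avg}\phi(s)\le F(W_t)-F(W_{t+1}),\qquad s=\ell_{W_{t+1}}-\ell_{W_t}.$$
So $F(W_t)$ is nonincreasing from $F(W_0)=\log K$, and we may assume $F(W)\le\log K$.

Put $d_t=\ell_{W_t}-\ell_W\ge-\Lambda$. Optimality of $W_{t+1}$ gives $\operatorname{avg}[e^s\nabla\ell_{W_{t+1}}]=0$. By convexity of the losses, $\operatorname{avg}[e^sd_{t+1}]\le0$. Substitute $e^s=1+s+\phi(s)$ and use $sd_{t+1}\ge\frac12(d_{t+1}^2-d_t^2)$:
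$$F(W_{t+1})-F(W)\le\tfrac12\operatorname{avg}(d_t^2-d_{t+1}^2)+\Lambda\big(F(W_t)-F(W_{t+1})\big).$$
Summing gives $t(F(W_t)-F(W))\le\frac12\operatorname{avg}d_0^2+\Lambda\log K$. Finally, $\operatorname{avg}d_0^2\le\log^2K+\Lambda\log K$.

(b) Let $\tau=M/(4t)\le1$. The dataset has three distinct points, with the following rational frequencies.

| Covariate | Label | Frequency |
|---|---|---|
| $(1,0)$ | 2 | $\pi_1=1/(32M)$ |
| $(0,1)$ | 2 | $\pi_2=\pi_1/(1+\tau)$ |
| $(1,1)/(2M)$ | 1 | $\pi_0=1-\pi_1-\pi_2\ge1/2$ |

Write $(z_1,z_2)=w_1-w_2$, $\bar z=(z_1+z_2)/2$ and $g(s)=\log(1+e^s)$. Then
$$F=\pi_0g(-\bar z/M)+\pi_1g(z_1)+\pi_2g(z_2).$$
Both $F$ and the objective of a round are coercive in $z$, so their minimizers exist.

In a round from $z$ to $z'$, the third point contributes equally to the two partial derivatives. Hence $\pi_1e^{z_1'-g(z_1)}=\pi_2e^{z_2'-g(z_2)}$, that is,
$$z_2'-z_1'=\log(1+\tau)+g(z_2)-g(z_1).$$
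Since $g$ is 1-Lipschitz, $|z_2-z_1|\le t\tau=M/4$ after $t$ rounds. We show that every such point is suboptimal by at least $\tau/1024$.

**Case $\bar z\le M/2$.** Raise both coordinates by $M/2$. Along the way the derivative is at most $-\pi_0g'(-1)/M+2\pi_1\le-1/(16M)$. So $F$ falls by at least $1/32$.

**Case $\bar z>M/2$.** Here $z_1\ge3M/8$. Lower $z_1$ and raise $z_2$, each by $M/8$. Since $e^{-M/4}\le1/t\le\tau/4$, we have $g'(z_1)\ge1-\tau/4$ throughout. Also $\pi_2\le\pi_1(1-\tau/2)$. So $F$ falls by at least $(M/8)\pi_1\tau/4=\tau/1024$.

It remains to bound the probabilities at the MLE. There $\pi_jg(z_j)\le\log2$, so $z_j\le45M$. The optimality condition $\pi_jg'(z_j)=\frac{\pi_0}{2M}g'(-\bar z/M)$ gives $z_j\ge-\bar z/M\ge-45$. All logit differences are therefore at most $45M$ in absolute value, and all probabilities are at least $e^{-46M}$. ∎

## G Proof of convergence with resampling

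Let $\theta=1/(2+2L)$. We first show that
$$2\cosh(\theta r)-2\le\theta\phi(r)\qquad\text{for }r\ge-L.\tag{13}$$
For $r\ge0$, compare the power series term by term, using $\theta\le1/2$. For $r=-s$ with $0\le s\le L$, we have $\theta s\le1/2$ and $\theta(1+\theta s)(2+s)\le\theta(2+2s)\le1$. Hence, by (1),
$$2\cosh(\theta s)-2\le\theta^2s^2(1+\theta s)\le\frac{\theta s^2}{2+s}\le\theta\phi(-s).$$

Condition on $W_t$ and put $V=W_t+\theta(W-W_t)$, which does not depend on the classes drawn. Then
$$F(W_{t+1})\le f^c(u,W_{t+1})\le f^c(u,V)+\xi.$$

Fix a datapoint. Let $r_k=\log\big(p_W(k\mid x)/p_{W_t}(k\mid x)\big)\ge-L$, and let $\mathbb E$ average over a class drawn from $p_{W_t}(\cdot\mid x)$. Since $\mathbb Ee^r=1$, we have $\mathbb Er=-\mathbb E\phi(r)$. The expected contribution of this datapoint to $f^c(u,V)$ is
$$\ell_{W_t}+\theta(\mathbb Er-r_y)+\mathbb Ee^{\theta r}\,\mathbb Ee^{-\theta r}-1.$$
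By Jensen's inequality, $\mathbb Ee^{\theta r}\le1\le\mathbb Ee^{-\theta r}$. Together with (13) this gives
$$\mathbb Ee^{\theta r}\,\mathbb Ee^{-\theta r}-1\le\mathbb Ee^{\theta r}+\mathbb Ee^{-\theta r}-2\le\theta\,\mathbb E\phi(r)=-\theta\,\mathbb Er.$$
So the expected contribution is at most $\ell_{W_t}-\theta r_y=(1-\theta)\ell_{W_t}+\theta\ell_W$. Averaging over the datapoints proves the first claim.

If $p_W\ge e^{-L}$ everywhere, the hypothesis of the first claim holds in every round. Iterating it from $F(W_0)-F(W)\le\log K$ proves the second. ∎
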